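# A short proof of the semi-universality of $S_n$-equivariant $k$-body gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum neural networks for permutation-symmetric tasks are built from $S_n$-equivariant gates, and hardware limits how many qubits each interaction can couple. Kazi, Larocca and Cerezo determined the expressiveness of such circuits. One- and two-body generators give independent special unitaries in all symmetry sectors, while generators of bodyness up to $k$ control exactly $\lfloor k/2\rfloor$ relative phases. We give a short proof of their theorem for all $2\le k\le n$. Semi-universality follows from one commutator identity, applied first to the dynamical Lie algebra and then to its orthogonal complement. The relative phases follow from one Gaussian average. The only prerequisites are Schur's lemma and the decomposition of $n$ qubits by total spin.

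## I. Introduction

Geometric quantum machine learning builds the symmetries of a task into the model that learns it. For a Quantum Neural Network (QNN), this means using *equivariant* generators, which commute with the symmetry group [1]. Realistic generators also couple only a few qubits at a time. Marvian showed that the two requirements together can leave some symmetric unitaries out of reach [2].

For the group $S_n$ of qubit permutations, the question was studied by Albertini and D'Alessandro [3] and settled by Kazi, Larocca and Cerezo [4], who corrected the universality claim of Ref. [3]. Their proof constructs the Lie algebra in the basis of symmetrized Pauli strings, using inductions within and between the levels of a tetrahedral lattice. A separate computation with conjugacy classes of $S_n$ identifies the center. D'Alessandro later recast the result in terms of the Clebsch–Gordan decomposition and Casimir operators [5].

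The literature offers two other approaches to problems of this kind. The first treats one symmetry sector at a time. Merkel, Jessen and Deutsch showed, by induction on the rank of spherical tensors, that rotations and a rank-two tensor control a single spin [6, Theorem 1]. Independence of different sectors can then be obtained from a criterion of Hulse, Liu and Marvian, which rests on the lemmas of Goursat and Serre [7, Lemma 1]. Combining these two results is the shortest route to semi-universality that we know of from earlier work. The second approach isolates individual matrix units by inverting Vandermonde systems. Allcock, Yuan and Zhang recently used it for the subalgebra generated by $\sum_s X_s$ and $\sum_{s<t}Z_sZ_t$ [8].

In this work we prove the theorem of Ref. [4] without constructing a basis of the Lie algebra and without a separate argument for independence of the sectors. The only operators we generate are the powers of the collective raising operator $J_+$. We then show that if anything other than relative phases were missing, the orthogonal complement of the Lie algebra would contain an operator with a single nonzero entry, in the corner of one block. This is impossible, because a power of $J_+$ is also nonzero in that corner.

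## II. Results

### A. Background: Dynamical Lie algebras and total spin

We consider $n\ge2$ qubits and set $d=2^n$. The gates of a QNN have the form $e^{-i\theta H}$, with $H$ drawn from a set $\mathcal G$ of Hermitian generators. The unitaries reachable at arbitrary depth are determined by the Dynamical Lie Algebra (DLA), the real Lie algebra generated by $i\mathcal G$.

The collective spin operators are

$$
J_x=\tfrac12\sum_{s=1}^n X_s,\qquad J_y=\tfrac12\sum_{s=1}^n Y_s,\qquad J_z=\tfrac12\sum_{s=1}^n Z_s .
$$

The ladder operators $J_\pm=J_x\pm iJ_y$ satisfy $[J_z,J_\pm]=\pm J_\pm$.

We use the textbook Schur–Weyl decomposition [9], which is already needed to state the theorem:

$$
(\mathbb C^2)^{\otimes n}\cong\bigoplus_j \mathbb C^{d_j}\otimes V_j,\qquad j=\tfrac n2,\ \tfrac n2-1,\ \dots,\ \tfrac n2-\lfloor \tfrac n2\rfloor. \tag{1}
$$

Permutations act on the factors $\mathbb C^{d_j}$ by pairwise inequivalent irreducible representations. Collective rotations $U^{\otimes n}$, with $U\in\mathbb{SU}(2)$, act on $V_j$ by the irreducible representation of spin $j$. The space $V_j$ has an orthonormal basis $|j,m\rangle$, $m=-j,\dots,j$, with $J_z|j,m\rangle=m|j,m\rangle$. The operator $J_+$ annihilates $|j,j\rangle$ and sends every other $|j,m\rangle$ to a nonzero multiple of $|j,m+1\rangle$.

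By Schur's lemma, the algebra $\mathcal A$ of $S_n$-equivariant operators consists of all

$$
A=\bigoplus_j I_{d_j}\otimes A_j ,
$$

where each *block* $A_j$ is an arbitrary operator on $V_j$. Its center $\mathcal Z$ consists of the operators whose blocks are all scalar.

As in Ref. [4], we distinguish three real Lie algebras:

- $\mathfrak u^{S_n}(d)$, the skew-Hermitian elements of $\mathcal A$;
- $\mathfrak{su}^{S_n}(d)$, the traceless elements of $\mathfrak u^{S_n}(d)$;
- $\mathfrak{su}^{S_n}_{\rm cless}(d)=\bigoplus_j I_{d_j}\otimes\mathfrak{su}(2j+1)$, the elements of $\mathfrak u^{S_n}(d)$ in which every block is traceless.

**Definition 1.** A DLA $\mathfrak g\subseteq\mathfrak u^{S_n}(d)$ is *semi-universal* if it contains $\mathfrak{su}^{S_n}_{\rm cless}(d)$, and *universal* if it contains $\mathfrak{su}^{S_n}(d)$.

### B. Main results

We first name the operators that enter the theorem.

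**Definition 2.** For $p+q+r\le n$, let $P_{(p,q,r)}$ be the sum of the distinct Pauli strings with exactly $p$ factors $X$, $q$ factors $Y$ and $r$ factors $Z$. For $0\le\mu\le\lfloor n/2\rfloor$, let

$$
C_\mu=\sum_{a+b+c=\mu}\frac{(2a)!\,(2b)!\,(2c)!}{a!\,b!\,c!}\,P_{(2a,2b,2c)}. \tag{2}
$$

The $P_{(p,q,r)}$ are the sums over the $S_n$-orbits of Pauli strings, so they form a basis of $\mathcal A$. We write $\mathfrak g_k$ for the DLA of

$$
\mathcal G_k=\{P_{(1,0,0)},\,P_{(0,1,0)}\}\cup\{P_{(0,0,\kappa)}:2\le\kappa\le k\}.
$$

In particular, $\mathcal G_2=\{\sum_sX_s,\ \sum_sY_s,\ \sum_{s<t}Z_sZ_t\}$.

**Theorem 1** (Theorems 1 and 5 of Ref. [4]). *For all $2\le k\le n$,*

$$
\mathfrak g_k=\mathfrak{su}^{S_n}_{\rm cless}(d)\oplus\operatorname{span}_{\mathbb R}\{iC_1,\dots,iC_{\lfloor k/2\rfloor}\}. \tag{3}
$$

*The second summand is a $\lfloor k/2\rfloor$-dimensional subspace of the center of $\mathfrak u^{S_n}(d)$.*

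Each summand comes from one proposition. We describe the ideas here and give complete proofs in the Supplemental Material.

**Proposition 1** (Semi-universality). *The DLA $\mathfrak g_2$ contains $\mathfrak{su}^{S_n}_{\rm cless}(d)$.*

Suppose that an operator $B$ commutes with $J_+$ and raises $J_z$ by $\ell\ge1$. Two commutators, one with $P_{(0,0,2)}$ and one with $J_+$, turn it into $4\ell J_+B$. In the complexified DLA, this produces every power of $J_+$. In the orthogonal complement, it shows that an operator with the largest possible $\ell$ is annihilated by $J_+$ on both sides. Such an operator is a corner entry, and so it is not orthogonal to $J_+^\ell$.

For the second summand we use the twirl over collective rotations,

$$
\mathcal T(A)=\int_{\mathbb{SU}(2)}U^{\otimes n}A\,(U^\dagger)^{\otimes n}\,dU,
$$

where $dU$ is the normalized Haar measure. By Schur's lemma, $\mathcal T$ replaces each block $A_j$ of $A\in\mathcal A$ by the scalar matrix with the same trace. Thus $\mathcal T(A)$ lies in $\mathcal Z$, and $A-\mathcal T(A)$ has traceless blocks.

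**Proposition 2** (Central parts of the generators). *Let $0\le\kappa\le n$. Then $\mathcal T(P_{(0,0,\kappa)})$ vanishes if $\kappa$ is odd, and is a positive multiple of $C_{\kappa/2}$ if $\kappa$ is even. The operators $C_0,\dots,C_{\lfloor n/2\rfloor}$ form an orthogonal basis of $\mathcal Z$.*

This basis of the center is known from Refs. [4,10]. Here its coefficients arise as Gaussian moments, and its centrality is automatic.

Theorem 1 follows by splitting each generator $H$ into $\mathcal T(H)$ and $H-\mathcal T(H)$. This last step is the central-projection argument of Ref. [11], also used in Refs. [4,5]. We also recover the Pauli-basis description of the DLA and the threshold for universality.

**Corollary 1** (Theorem 4 of Ref. [4] and its $k$-body version). *For real coefficients $t_{(p,q,r)}$, the operator $i\sum t_{(p,q,r)}P_{(p,q,r)}$ lies in $\mathfrak g_k$ if and only if*

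$$
\sum_{a+b+c=\mu}\frac{t_{(2a,2b,2c)}}{a!\,b!\,c!}=0
$$

*for $\mu=0$ and for all $\lfloor k/2\rfloor<\mu\le\lfloor n/2\rfloor$. Moreover,*

$$
\dim\mathfrak g_k=\binom{n+3}{3}-1-\left\lfloor\frac n2\right\rfloor+\left\lfloor\frac k2\right\rfloor .
$$

Call an operator *at most $k$-body* if it is a linear combination of Pauli strings with at most $k$ non-identity factors.

**Corollary 2** (Corollary 1 of Ref. [4] and its converse). *Let $k\le n$. A universal set of at most $k$-body $S_n$-equivariant generators exists if and only if $k\ge2\lfloor n/2\rfloor$.*

## III. Discussion

The statements above are due to Kazi, Larocca and Cerezo, and our contribution is the proof. One commutator identity replaces their lattice construction, and one average replaces their calculation with conjugacy classes.

The closest earlier argument is that of Ref. [6]. Our passage from $J_+^\ell$ to $J_+^{\ell+1}$ is its rank-raising step, restricted to the highest component of each tensor. With several sectors this step alone is insufficient: the powers of $J_+$ and their rotations span only $O(n^2)$ dimensions, while the DLA has dimension $\Theta(n^3)$. The idea that we have not seen elsewhere is to apply the same step to the orthogonal complement. This gives control within each sector and independence between sectors at once. It needs neither the spherical tensor basis, nor the simplicity of $\mathfrak{su}(m)$, nor the lemmas of Goursat and Serre, nor a Vandermonde inversion.

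The proof of Proposition 1 makes no essential use of qubits. In any finite-dimensional unitary representation of $\mathbb{SU}(2)$, it shows that $J_x$, $J_y$ and $J_z^2$ generate independent special unitaries on the distinct spins that occur.

---

# Supplemental Material

Note A fixes notation. Notes B and C prove the two propositions, Note D deduces Theorem 1, and Note E proves the corollaries.

## Supplementary Note A: Notation

We equip $\mathcal A$ with the inner product

$$
\langle A,B\rangle=\operatorname{Tr}[A^\dagger B]=\sum_j d_j\operatorname{Tr}[A_j^\dagger B_j].
$$

All orthogonal complements are taken inside $\mathcal A$. In particular, $\mathcal Z^\perp$ consists of the operators with traceless blocks.

An operator $B$ has *weight* $\ell$ if $[J_z,B]=\ell B$. The matrix unit $|j,m\rangle\langle j,m'|$ has weight $m-m'$. Hence the map $[J_z,\cdot\,]$ is diagonalizable with integer eigenvalues on $\mathcal A$, and therefore on every subspace that it preserves. Weights add under products and change sign under adjoints.

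Let $\mathcal L=\mathfrak g_2+i\mathfrak g_2$. This complex Lie algebra is closed under adjoints, and its skew-Hermitian elements are exactly those of $\mathfrak g_2$. It contains $J_\pm$, $J_z=\frac12[J_+,J_-]$ and

$$
K:=P_{(0,0,2)}=2J_z^2-\tfrac n2 I .
$$

## Supplementary Note B: Proof of Proposition 1

The following lemma is the only commutator calculation we need.

**Lemma 1.** *Let $\mathcal V\subseteq\mathcal A$ be a complex subspace with $[\mathcal L,\mathcal V]\subseteq\mathcal V$. If $B\in\mathcal V$ has weight $\ell\ge1$ and commutes with $J_+$, then $J_+B\in\mathcal V$.*

*Proof.* The Leibniz rule gives $[K,B]=2\ell\,(J_zB+BJ_z)$. Hence $\mathcal V$ contains

$$
[[K,B],J_+]=2\ell\,(J_+B+BJ_+)=4\ell\,J_+B. \qquad\blacksquare
$$

*Proof of Proposition 1.* Starting from $B=J_+$, repeated use of Lemma 1 with $\mathcal V=\mathcal L$ gives

$$
J_+^\ell\in\mathcal L\qquad\text{for all }\ell\ge1. \tag{B1}
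$$

Let $\mathcal W=\mathcal L^\perp$. It is closed under adjoints because $\mathcal L$ is. It also satisfies $[\mathcal L,\mathcal W]\subseteq\mathcal W$, since

$$
\langle M,[H,B]\rangle=\langle[H^\dagger,M],B\rangle=0\qquad\text{for } H,M\in\mathcal L,\ B\in\mathcal W .
$$

Suppose that a positive weight occurs in $\mathcal W$, and choose a nonzero $B\in\mathcal W$ of the largest weight $\ell$. The operator $[J_+,B]$ lies in $\mathcal W$ and has weight $\ell+1$, so it vanishes. By Lemma 1, $J_+B$ lies in $\mathcal W$. It too has weight $\ell+1$, and therefore

$$
J_+B=BJ_+=0 .
$$

The equation $J_+B=0$ says that the range of each block $B_j$ lies in $\mathbb C|j,j\rangle$. The equation $BJ_+=0$ says that $B_j$ annihilates $|j,m\rangle$ for all $m>-j$. Thus $B_j$ is a multiple of the corner $|j,j\rangle\langle j,-j|$. This corner has weight $2j$, so the only nonzero block of $B$ is the one with $2j=\ell$. In that block, $J_+^\ell$ is a nonzero multiple of the same corner. Hence $\langle J_+^\ell,B\rangle\ne0$, which contradicts (B1).

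So no positive weight occurs in $\mathcal W$, and by taking adjoints no negative weight occurs either. Every $B\in\mathcal W$ therefore commutes with $J_z$. It also commutes with $J_\pm$, because $[J_\pm,B]$ lies in $\mathcal W$ and has weight $\pm1$. Schur's lemma now gives $\mathcal W\subseteq\mathcal Z$, that is, $\mathcal Z^\perp\subseteq\mathcal L$. Restricting to skew-Hermitian elements yields $\mathfrak{su}^{S_n}_{\rm cless}(d)\subseteq\mathfrak g_2$. $\blacksquare$

## Supplementary Note C: Proof of Proposition 2

We compute the twirl with the standard device of replacing a spherical average by a Gaussian one (see, e.g., Ref. [12]).

*Proof.* For Haar-random $U\in\mathbb{SU}(2)$ we have $UZU^\dagger=u_xX+u_yY+u_zZ$, with $u$ uniform on the unit sphere. Substituting this for every $Z$ in $P_{(0,0,\kappa)}$ and expanding gives

$$
\mathcal T(P_{(0,0,\kappa)})=\sum_{p+q+r=\kappa}\mathbb E[u_x^pu_y^qu_z^r]\,P_{(p,q,r)} .
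$$

A standard Gaussian vector $g\in\mathbb R^3$ can be written as $|g|\,u$, with $|g|$ independent of $u$. Multiplying by the positive number $\mathbb E[|g|^\kappa]$, we obtain

$$
\mathbb E[|g|^\kappa]\;\mathcal T(P_{(0,0,\kappa)})=\sum_{p+q+r=\kappa}\mathbb E[g_x^p]\,\mathbb E[g_y^q]\,\mathbb E[g_z^r]\,P_{(p,q,r)} .
$$

The odd moments of a standard Gaussian vanish, and its moment of order $2a$ is $(2a)!/(2^a a!)$. The right-hand side is therefore zero for odd $\kappa$. For $\kappa=2\mu$ it equals $2^{-\mu}C_\mu$, by Eq. (2).

In particular, every $C_\mu$ lies in $\mathcal Z$. The $C_\mu$ are nonzero, and they are mutually orthogonal because no two share a Pauli string. Their number, $\lfloor n/2\rfloor+1$, is the number of blocks in Eq. (1), so they form a basis of $\mathcal Z$. $\blacksquare$

## Supplementary Note D: Proof of Theorem 1

*Proof.* Set

$$
\mathfrak h=\mathfrak{su}^{S_n}_{\rm cless}(d)\oplus\operatorname{span}_{\mathbb R}\{i\mathcal T(H):H\in\mathcal G_k\}.
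$$

This is a Lie algebra, since the second summand is central. For each $H\in\mathcal G_k$ we have $iH-i\mathcal T(H)\in\mathfrak{su}^{S_n}_{\rm cless}(d)$. Hence $iH\in\mathfrak h$, and so $\mathfrak g_k\subseteq\mathfrak h$.

Conversely, $\mathfrak g_k\supseteq\mathfrak g_2\supseteq\mathfrak{su}^{S_n}_{\rm cless}(d)$ by Proposition 1. Thus $\mathfrak g_k$ contains both $iH$ and $iH-i\mathcal T(H)$, and therefore $i\mathcal T(H)$. This proves $\mathfrak g_k=\mathfrak h$.

The generators $P_{(1,0,0)}$ and $P_{(0,1,0)}$ are rotations of $P_{(0,0,1)}$, so they have the same twirl, which is zero by Proposition 2. By the same proposition, the twirls of $P_{(0,0,2)},\dots,P_{(0,0,k)}$ have the same real span as the linearly independent central operators $C_1,\dots,C_{\lfloor k/2\rfloor}$. This gives Eq. (3). $\blacksquare$

## Supplementary Note E: Proof of Corollaries 1 and 2

*Proof of Corollary 1.* By Theorem 1 and Proposition 2, $\mathfrak g_k$ consists of the elements of $\mathfrak u^{S_n}(d)$ orthogonal to $C_0$ and to every $C_\mu$ with $\mu>\lfloor k/2\rfloor$. When $a+b+c=\mu$, the operator $P_{(2a,2b,2c)}$ is a sum of $n!/[(2a)!\,(2b)!\,(2c)!\,(n-2\mu)!]$ orthogonal Pauli strings, each of squared norm $2^n$. Hence

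$$
\Big\langle C_\mu,\ \sum t_{(p,q,r)}P_{(p,q,r)}\Big\rangle=\frac{2^n\,n!}{(n-2\mu)!}\sum_{a+b+c=\mu}\frac{t_{(2a,2b,2c)}}{a!\,b!\,c!},
$$

which gives the stated conditions. They are $1+\lfloor n/2\rfloor-\lfloor k/2\rfloor$ independent conditions on $\binom{n+3}{3}$ coefficients, and the dimension formula follows. $\blacksquare$

*Proof of Corollary 2.* Put $\nu=\lfloor n/2\rfloor\ge1$. If $k\ge2\nu$, the only condition in Corollary 1 is $t_{(0,0,0)}=0$, so $\mathfrak g_k=\mathfrak{su}^{S_n}(d)$.

If $k<2\nu$, every at most $k$-body operator is orthogonal to $C_\nu$, since the two share no Pauli string. Commutators of elements of $\mathcal A$ have traceless blocks, so they are orthogonal to $C_\nu$ as well. The DLA of any set of at most $k$-body equivariant generators therefore misses the element $iC_\nu$ of $\mathfrak{su}^{S_n}(d)$. $\blacksquare$
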